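# Rate–Reliability Tradeoff for Deterministic Identification with Unequal Errors over Memoryless Channels of Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification (DI) over memoryless channels with arbitrary output alphabet, when the exponents $E_1$ of missed and $E_2$ of false identification are unrelated. Assume that the output distributions form a set of finite Minkowski dimension in the Hellinger metric, that $nE_1\ge1$, and that $nE_2$ lies between an absolute constant and $n$. Then, for any input constraint, the optimal code size is a packing number for the Chernoff divergence of order $\frac12\min\{1,E_2/E_1\}$, up to a factor $e^{O(n)}$ and a polylogarithmic factor in the packing radius. This law is not symmetric in the two errors. Exponentially rare false identifications force linear scaling on all these channels, but exponentially rare missed identifications need not. For peak-limited inputs and additive noise with a density, they do so exactly when small shifts of the noise have small relative entropy. For every graph, we construct a channel whose DI capacity in this regime is proportional to the zero-error capacity of the graph.

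## I. Introduction

In identification, the receiver has one message in mind and only has to decide whether it was sent. With a randomised encoder, the number $N$ of messages is doubly exponential in the block length $n$ [1]. With a deterministic encoder it is exponential for discrete channels [2], [3], while continuous inputs allow the *linearithmic* growth $\log N\sim Rn\log n$ [3], [4].

**Definition 1.** A *DI code* over $n$ uses of a channel $W:\mathcal X\to\mathcal Y$ is a finite set $\mathcal C\subset\mathcal X^n$ with regions $\mathcal D_u\subset\mathcal Y^n$ such that, for all distinct $u,v\in\mathcal C$,
$$W_u(\mathcal D_u)\ge1-\lambda_1,\qquad W_v(\mathcal D_u)\le\lambda_2 .$$
Here $\lambda_1=e^{-nE_1}$ bounds the probability of *missed* identification, and $\lambda_2=e^{-nE_2}$ that of *false* identification.

For finite output alphabets, Colomer, Deppe, Boche and Winter bounded the linearithmic capacity in terms of a Minkowski dimension [4]. They showed that exponentially small errors bring the scaling back to linear [5], and considered the case of a single small error in [6]. In [7] they treated linear Gaussian channels, where either error alone destroys the linearithmic scaling. This holds both in the *Stein regime* (only $E_2$ is bounded away from zero) and in the *Sanov regime* (only $E_1$ is). They asked whether the same picture holds for general channels with continuous output, and named the lack of a suitable general metric as the obstacle. Later work, partly building on the galaxy codes of [8], found the exact capacity of Gaussian channels [9], [11] and of the Bernoulli and related channels [10]. To our knowledge, the question of [7] has remained open.

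We answer it for all memoryless channels whose output set has finite dimension. Theorem 2 gives one formula for both exponents, in which the relevant divergence depends on their ratio. It splits the tradeoff into two very different halves.

- **For $E_2\ge E_1$ the Gaussian picture is universal.** To leading order, the code size depends only on $E_2$ and the Hellinger metric entropy (Corollary 7). This extends to infinite-dimensional channels whose entropy at scale $\delta$ grows like $\delta^{-p}$ with $p<2$, where $\log N$ is a superlinear power of $n$. The converse cannot be proved by comparing code words in pairs, as was done in [5], [7].
- **For $E_1>E_2$ it fails.** We characterise the additive noise densities for which the Sanov regime is linear (Theorem 10). With exponential noise, missed identifications can be removed altogether at no cost in linearithmic capacity (Theorem 11). In general, this half contains Shannon's zero-error problem (Theorem 12).

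Several tools come from elsewhere. Layered linear tests were introduced to DI in [8]–[10]. Our extraction of a code from a packing adapts the region-growing and weighted counting arguments of metric Ramsey theory [12], and uses the bounded test statistic of $\rho$-estimation [13]. The main converse uses chaining in the manner of [14], and is related to the entropy bounds on mutual information in [15].

## II. Channel model

A channel is a family $\{W_x:x\in\mathcal X\}$ of probability measures on a measurable space $\mathcal Y$. A word $u=u_1\dots u_n$ produces $W_u=\bigotimes_tW_{u_t}$. Each argument below involves finitely many distributions, and $w_x$, $w_u$ denote densities with respect to a common dominating measure. Logarithms are natural unless marked.

Code words must lie in an arbitrary non-empty set $\mathcal U\subset\mathcal X^n$, which models the input constraint. We put
$$a=nE_1,\qquad b=nE_2,$$
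and write $N_n(a,b)$ for the largest size of a DI code in $\mathcal U$ with errors $e^{-a}$ and $e^{-b}$.

When $\mathcal U=\mathcal X^n$, the tradeoff at the linearithmic scale is described by
$$\dot C(\alpha,\beta)=\liminf_{n\to\infty}\frac{\log N_n(n^\alpha,n^\beta)}{n\log n},\qquad 0<\alpha\le1,\quad 0<\beta<1 .$$
The line $\alpha=1$ belongs to the Sanov regime.

## III. Preliminaries

The *Hellinger distance* of two letters is $h(x,x')=\|\sqrt{w_x}-\sqrt{w_{x'}}\|_2$. For words, or any two sequences of $n$ distributions, we set $h(u,v)^2=\sum_th(u_t,v_t)^2\le2n$. Since $\sqrt{w_x}-\sqrt{w_{x'}}>\frac12\sqrt{w_x}$ wherever $w_x>4w_{x'}$,
$$W_x(w_x>4w_{x'})\le4h(x,x')^2. \tag{1}$$

Let $\Gamma_\delta$ be the least number of closed $h$-balls of radius $\delta$, centred in $\mathcal X$, that cover $\mathcal X$. Put $H(\delta)=\log\Gamma_\delta$. The lower and upper *Minkowski dimensions* $\underline d_M$ and $\overline d_M$ are the lower and upper limits of $H(\delta)/\log(1/\delta)$ as $\delta\to0$. We write $d_M$ when they agree, and say that $W$ has *finite dimension* if $\overline d_M<\infty$.

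For $0<s\le\frac12$, define the *Chernoff divergence*
$$g_s(x,x')=1-\int w_x^s\,w_{x'}^{1-s},\qquad d_s(u,v)=\sum_tg_s(u_t,v_t).$$
The first argument will be the word tested, and the second the word sent. As a function of $s\in(0,1)$, the expression for $g_s$ is concave and non-negative. Hence
$$d_{1/2}=\tfrac12h^2,\qquad s\,h^2\le d_s\le h^2, \tag{2}$$
and likewise for letters. Let $\Pi(s,\rho)$ be the largest size of a subset of $\mathcal U$ in which $d_s(u,v)\ge\rho$ for all ordered pairs of distinct words.

We need pointwise estimates. With $w=w_x$ and $w'=w_{x'}$, we have $g_s=\int\varphi$, where
$$\varphi=sw+(1-s)w'-w^sw'^{1-s}\ge0 .$$
Let $r=\log(w'/w)\in[-\infty,\infty]$, with $w'r=0$ if $w'=0$, and let $\Lambda\ge2$. Then
$$\varphi\le s\,(w'r-w'+w), \tag{3}$$
$$w'r-w'+w\le4\Lambda(\sqrt w-\sqrt{w'})^2\quad\text{if }r\le\Lambda, \tag{4}$$
$$\varphi\le w'\min\{1,sr\}\ \text{ if }r\ge0,\qquad\varphi\le sw\ \text{ if }r\le0. \tag{5}$$
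Indeed, (3) and (5) follow from $w^sw'^{1-s}=w'e^{-sr}$ and $e^{-sr}\ge1-sr$. For (4), put $z=e^{-r/2}$; we must bound $z^2-1+r$ by $4\Lambda(1-z)^2$. If $z\ge\frac12$, then $r\le2(1/z-1)$ gives the bound $(1+2/z)(1-z)^2\le5(1-z)^2$. If $z<\frac12$, the expression is at most $\Lambda\le4\Lambda(1-z)^2$.

We also use three standard facts; see [16] for the first two.

- *Bernstein.* A sum of independent variables in $[-1,1]$, whose second moments add up to at most $\sigma^2$, exceeds its mean by $\tau$ or more with probability at most $\exp(-\tau^2/(2\sigma^2+4\tau/3))$.
- *Chernoff.* A sum of independent variables in $[0,K]$ with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/(8K)}$.
- *Gilbert–Varshamov (GV).* Over $m$ symbols there is a code of length $k$, Hamming distance at least $\varepsilon k$, and size at least $2^{-k}m^{(1-\varepsilon)k}$.

## IV. Rate–Reliability Tradeoff Analysis

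Our main result is the following.

**Theorem 2.** *There is an absolute constant $b_0$ with the following property. Let $W$ have finite dimension, let $n$ be large enough in terms of $W$, and let $\mathcal U\subset\mathcal X^n$, $a\ge1$ and $b_0\le b\le n$ be arbitrary. Put*
$$s=\tfrac12\min\{1,b/a\},\qquad L=(\log n)^{14}.$$
*Then, with a constant $C_W$ depending only on $W$,*
$$\log\Pi(s,Lb)-C_Wn\ \le\ \log N_n(a,b)\ \le\ \log\Pi(s,b/L)+C_Wn .$$

For nearby Gaussian letters, $g_s(x,x')$ is of order $s(x-x')^2$. The condition $d_s\ge b$ then asks for squared Euclidean distance of order $\max\{a,b\}$, which is the symmetric behaviour found in [7]. In general, $g_s$ need not tend to zero with $s$.

We prove the two converses in Subsections A and B, and achievability in Subsection C. Subsections D and E evaluate the formula.

### A. Converse when missed identifications are rarer

In this regime it suffices to compare pairs of code words.

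**Theorem 3.** *For any channel, $a\ge b\ge3$ and $s=b/(2a)$,*
$$\log N_n(a,b)\le\log\Pi(s,b/8)+nH(1/4).$$

*Proof.* Let $u\ne v$ be code words. Hölder's inequality on $\mathcal D_u^c$ and on $\mathcal D_u$ gives
$$\prod_t\bigl(1-g_s(u_t,v_t)\bigr)=\int w_u^sw_v^{1-s}\le e^{-sa}+e^{-(1-s)b}\le2e^{-b/2}\le e^{-b/4}.$$
Partition $\mathcal X$ into $\Gamma_{1/4}$ cells of diameter at most $\frac12$. At least a fraction $\Gamma_{1/4}^{-n}$ of the code words share one sequence of cells. For two of these, $g_s\le\frac14$ at each position by (2), so $1-g_s\ge e^{-2g_s}$. Therefore $d_s(u,v)\ge b/8$. ∎

### B. Converse when false identifications are rarer

The next bound does not depend on $a$ and makes no assumption on the dimension. It compares many code words at once with a common reference distribution, which is allowed to depend on the noise.

**Theorem 4.** *There is an absolute constant $C_1$ such that the following holds for any channel. Let $a\ge1$, $0<\delta\le\frac12$ and $\delta_k=2^{-k}\delta$, and let $J\ge0$ be the least integer with $n\delta_J^2\le\frac1{32}$. Suppose that $V$ balls of $h$-radius $\delta\sqrt n$, centred in $\mathcal X^n$, cover $\mathcal U$. If $b\ge C_1\bigl(1+n\delta^2\log\frac1\delta\bigr)$, then*
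$$\log N_n(a,b)\le\log V+b+128\,n\sum_{k=1}^J\delta_k^2H(\delta_k).$$

*Proof.* Put $\rho=n\delta^2$, and let $T$ be the last term of the bound, which we may assume finite. Take a code of size $N$ and keep at least $N/V$ words lying in one ball, with centre $c$. For $1\le k\le J$, fix a $\delta_k$-net of $\mathcal X$ of size $\Gamma_{\delta_k}$.

*Levels.* Fix a kept word $u$. Let $q_{t,0}=w_{c_t}$, and for $k\ge1$ let $q_{t,k}$ be the density of a point of the $k$-th net nearest to $u_t$. The *level* $k_t$ of an output letter $y_t$ is the least $k\le J$ with $w_{u_t}(y_t)\le4q_{t,k}(y_t)$. If there is none, set $k_t=\infty$. By (1),
$$\sum_tW_{u_t}(k_t>k)\le4n\delta_k^2,\qquad0\le k\le J. \tag{6}$$
In particular, all levels are finite with probability at least $\frac78$. On this event we bound three quantities.

(i) *The ratio $\prod_tw_{u_t}(y_t)/q_{t,k_t}(y_t)$.* Write $w=w_{u_t}$, $q=q_{t,0}$ and $h_t=h(u_t,c_t)$. On $\{w\le4q\}$,
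$$\frac{w^2}q=\frac{(w-q)^2}q+2w-q\le9(\sqrt w-\sqrt q)^2+2w-q .$$
The integral of $2w-q$ over this set is at most $1$, because $2w-q>0$ outside it. So level $0$ contributes at most $1+9h_t^2$ to the expectation of the $t$-th factor. The other finite levels contribute at most $4W_{u_t}(k_t>0)\le16h_t^2$. The expectation of the product is thus at most $e^{25\rho}$.

(ii) *The sum $\sum_t\log(1/\nu(k_t))$*, where $\nu(0)=1-\delta^2$ and $\nu(k)=\delta^22^{-k}$ define a probability distribution. By (6), its expectation is at most
$$2\rho+\sum_{k\ge1}4n\delta_{k-1}^2\bigl(2\log\tfrac1\delta+k\bigr)\le26\rho\log\tfrac1\delta=:B/8 .$$

(iii) *The sum $\sum_{t:k_t\ge1}H(\delta_{k_t})$.* By (6), its expectation is at most $T/8$.

Now apply Markov's inequality three times. With probability at least $1-e^{-1}-\frac48\ge\frac18$, the output lies in $\mathcal D_u$, all levels are finite, and the three quantities are at most $\kappa:=8e^{25\rho}$, $B$ and $T$, respectively.

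*A common reference.* At most $e^B$ level sequences satisfy the bound in (ii), since each has $\nu^{\otimes n}$-probability at least $e^{-B}$. Choosing the best of them, we obtain a set $G_u\subset\mathcal D_u$ and a probability density $q_u=\prod_tq_{t,k_t}$ with
$$W_u(G_u)\ge\eta:=e^{-B}/8,\qquad w_u\le\kappa q_u\ \text{ on }G_u .$$
The density $q_u$ is specified by the level sequence and by one net point for each position of positive level. By (ii) and (iii), there are at most $e^{B+T}$ possibilities. So $N'\ge N/(Ve^{B+T})$ words share the same density $q$.

*Counting overlaps.* Let all sums run over these words, and put $\Phi=\sum_uw_u1_{G_u}$. Then $\Phi\le\kappa q\sum_u1_{G_u}$, and the Cauchy–Schwarz inequality gives
$$N'+N'^2e^{-b}\ \ge\ \sum_{u,v}W_v(\mathcal D_u)\ \ge\ \int\Phi\sum_u1_{G_u}\ \ge\ \frac1\kappa\int\frac{\Phi^2}q\ \ge\ \frac{(N'\eta)^2}\kappa .$$
Choose $C_1$ so that $b\ge B+\log(2\kappa/\eta^2)$. Then $e^{-b}\le\eta^2/(2\kappa)$, whence $N'\le2\kappa/\eta^2$ and $\log N\le\log V+T+b$. ∎

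### C. Achievability

We first show that any set of words has a large subset in which each word can be tested against all distant words at once. No assumption on the channel is needed.

**Theorem 5.** *There is an absolute constant $C_2$ such that the following holds for any channel. Let $\mathcal C\subset\mathcal X^n$ have $M<\infty$ elements, let $0<\varepsilon\le\frac12$ and $a\ge1$, and let*
$$\ell\ge\varepsilon^{-1}\max\{1,\log\log M\},\qquad\Delta^2=C_2\ell^6a .$$
*Then there are $\mathcal C'\subset\mathcal C$ with $|\mathcal C'|\ge M^{1-\varepsilon}/\sqrt n$, and regions $\mathcal D_u$ for $u\in\mathcal C'$, such that $W_u(\mathcal D_u)\ge1-e^{-a}$, and $W_v(\mathcal D_u)\le e^{-a}$ for all $v\in\mathcal C'$ with $h(u,v)>\Delta$.*

*Proof.* Put $K=\lceil10\ell^2\rceil$ and $\theta=(4K)^{-4/\varepsilon}\le\frac1{128}$. Since $\ell\ge1/\varepsilon\ge2$,
$$e^{-\varepsilon K}\log\tfrac1\theta\le\tfrac1{128},\qquad(1+\tfrac\varepsilon2)^K\ge\log M. \tag{7}$$

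We build a tree whose nodes are pairs $(S,D)$, where $S\subset\mathcal C$ has $h$-diameter at most $D$. The root is $(\mathcal C,\sqrt{2n})$, and a node is a leaf if $D\le\Delta$. We may assume that the root is not a leaf, since otherwise $\mathcal C'=\mathcal C$ and $\mathcal D_u=\mathcal Y^n$ will do.

At a node that is not a leaf, let $Q=(Q_t)_t$, where $Q_t$ is the average of $W_{v_t}$ over $v\in S$ and has density $q_t$. By convexity of $h^2$, we have $h(v,Q)\le D$ for all $v\in S$. Put
$$F=\{z\in S:h(z,Q)>D/4\}.$$
If $|F|\le|S|/2$, the node has the single child $(S\setminus F,D/2)$. Otherwise we split it as follows.

*Step 1: linear tests.* For $z\in F$, define (with $0/0=0$)
$$f_t=\frac{\sqrt{w_{z_t}}-\sqrt{q_t}}{\sqrt{w_{z_t}}+\sqrt{q_t}}\in[-1,1],\qquad T_z(y)=\sum_tf_t(y_t),\qquad\gamma_z(v)=\mathbb E_zT_z-\mathbb E_vT_z .$$
Pointwise, $\sqrt{w_{v_t}}\,|f_t|\le|\sqrt{w_{v_t}}-\sqrt{q_t}|+|\sqrt{w_{z_t}}-\sqrt{q_t}|$. Hence $\sum_t\mathbb E_vf_t^2\le4D^2$ for every $v\in S$. By Cauchy–Schwarz,
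$$\gamma_z(v)=\sum_t\int(\sqrt{w_{z_t}}-\sqrt{w_{v_t}})(\sqrt{w_{z_t}}+\sqrt{w_{v_t}})f_t\le4D^2 .$$
On the other hand, the average of $\gamma_z(v)$ over $v\in S$ equals
$$\sum_t\int(w_{z_t}-q_t)f_t=h(z,Q)^2>D^2/16 .$$
So $\gamma_z(v)>D^2/32$ for more than a fraction $\frac1{128}$ of $S$.

With $\tau=D^2/(64K)$, define the *caps*
$$B_z^k=\{v\in S:\gamma_z(v)\le k\tau\},\qquad0\le k\le2K .$$
Then $z\in B_z^0$ and $|B_z^{2K}|\le\frac{127}{128}|S|$. By Bernstein's inequality, the test $\{T_z\ge\mathbb E_zT_z-(k+\frac12)\tau\}$ accepts each word of $B_z^k$ and rejects each word of $S\setminus B_z^{k+1}$, with error at most
$$e^{-\tau^2/(36D^2)}\le\lambda:=\exp\bigl(-\Delta^2/(384K)^2\bigr).$$

*Step 2: splitting.* We claim that there are disjoint sets $S_j\subset S$ and events $A_j$ such that
$$|S_j|\le(1-\theta)|S|,\qquad\sum_j|S_j|^{1-\varepsilon}\ge|S|^{1-\varepsilon}, \tag{8}$$
with $W_v(A_j)\ge1-\lambda$ for $v\in S_j$, and $W_v(A_j)\le\lambda$ for $v\in S_i$, $i\ne j$. The children of the node will be the pairs $(S_j,D)$.

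Suppose first that $|B_z^K|\ge\theta|S|$ for some $z\in F$, and put $p_k=|B_z^k|/|S|$. If $p_{k+1}>p_k^{1-\varepsilon}$ held for all $K\le k<2K$, then (7) would give $\log(1/p_{2K})<\frac1{128}$. This contradicts $p_{2K}\le\frac{127}{128}$. So $p_{k+1}\le p_k^{1-\varepsilon}$ for some such $k$. Take $S_1=B_z^k$ and $S_2=S\setminus B_z^{k+1}$, with the test of Step 1 and its complement. Then (8) holds, because $p_k^{1-\varepsilon}+(1-p_{k+1})^{1-\varepsilon}\ge1$.

Suppose now that $|B_z^K|<\theta|S|$ for all $z\in F$. Define $\theta_K=\theta$ and $\theta_k=\theta_{k+1}^{1+\varepsilon/2}$, so that $\theta_0\le1/M$ by (7). For each $0\le k\le K$ separately, start from $F$ and keep deleting a cap $B_z^k$ for as long as some such cap contains at least $\theta_k|S|$ remaining words. At most $1/\theta_k$ caps are deleted. Call the remainder $R_k$.

We have $R_0=\emptyset$ and $R_K=F$. So for some $k<K$, the set $G=R_{k+1}\setminus R_k$ has $|G|\ge|S|/(2K)$. It is covered by caps $B_{z_1}^k,\dots,B_{z_m}^k$ with $m\le1/\theta_k$, while each enlarged cap $B_{z_j}^{k+1}$ contains fewer than $\theta_{k+1}|S|$ words of $G$.

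Assign to each $v\in G$ an index $j(v)$ with $v\in B^k_{z_{j(v)}}$. Select each index independently with probability $\xi=\theta_k/(4K\theta_{k+1})$. Keep $v$ if $j(v)$ is selected and $v$ lies in no enlarged cap of another selected index. The expected number of kept words is at least
$$\xi|G|-\xi^2m\,\theta_{k+1}|S|\ge\frac{\xi|S|}{4K}.$$
Fix a selection achieving this. For each selected $j$, let $S_j$ consist of the kept words with $j(v)=j$, and let $A_j$ be the test of Step 1 for $z_j$ and $k$. Then $|S_j|\le\theta_{k+1}|S|$, and
$$\sum_j|S_j|^{1-\varepsilon}\ge\frac{\xi|S|}{4K}\,(\theta_{k+1}|S|)^{-\varepsilon}=\frac{\theta_{k+1}^{-\varepsilon/2}}{16K^2}\,|S|^{1-\varepsilon}\ge|S|^{1-\varepsilon}.$$
This proves the claim.

*Step 3: the code.* Let $\mathcal C'$ be the union of the leaves. In both kinds of step, the sum of $|S|^{1-\varepsilon}/D$ over the children is at least its value at the parent. Every leaf has $D>\Delta/2$. Hence, for $C_2\ge1$,
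$$|\mathcal C'|\ge\frac\Delta2\cdot\frac{M^{1-\varepsilon}}{\sqrt{2n}}\ge\frac{M^{1-\varepsilon}}{\sqrt n}.$$

Let $\mathcal D_u$ be the intersection of the events $A_j$ on the path to the leaf containing $u$. By (8), this path has at most $\theta^{-1}\log M\le e^{O(\ell^2)}$ splits. As $K=O(\ell^2)$, a large enough $C_2$ makes both $\lambda$ and $\lambda\theta^{-1}\log M$ at most $e^{-a}$. The union bound then gives $W_u(\mathcal D_u)\ge1-e^{-a}$. If $h(u,v)>\Delta$, the two words lie in different leaves. Their paths part at a split, so $W_v(\mathcal D_u)\le\lambda$. ∎

When $a\gg b$, two words can be far apart in $d_s$ but too close in $h$ for Theorem 5. We show that one further test for each word rejects all such neighbours together. It adds up penalties for outputs that are very unlikely under that word.

**Theorem 6.** *There is an absolute constant $C_3$ such that the following holds for any channel with $\Gamma:=\Gamma_{1/\sqrt n}<\infty$. Let $a\ge b\ge1$ and $0<\varepsilon\le\frac12$, and put $s=b/(2a)$, $\Lambda=2\log(4n\Gamma)$ and $\ell=\varepsilon^{-1}\log(n\Lambda)$. Then*
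$$N_n(a,b)\ge\Pi(s,C_3\Lambda\ell^6b)^{1-\varepsilon}/\sqrt n .$$

*Proof.* Let $\mathcal C$ be a packing of the size in question, and fix a $(1/\sqrt n)$-net of $\mathcal X$ with $\Gamma$ points. Two words with the same sequence of nearest net points have $d_s\le h^2\le4$. Therefore $|\mathcal C|\le\Gamma^n$. Theorem 5, applied with $a+1$ in place of $a$, provides $\mathcal C'$ and regions $\mathcal D_u$, with $\Delta^2\le2C_2\ell^6a$.

Let $q$ be the average of the densities of the net points. By (1), $W_x(w_x>4\Gamma q)\le4/n$ for every $x$. Define the penalty
$$c_x=\min\Bigl\{\frac ab,\ \frac12\log\frac q{w_x}\Bigr\}\ \text{ where }q>n^2w_x,\qquad c_x=0\ \text{ elsewhere}.$$
Then
$$\mathbb E_xe^{c_x}\le1+\int_{q>n^2w_x}\sqrt{w_xq}\le1+\frac1n .$$
By Markov's inequality, the region $\mathcal D'_u=\{\sum_tc_{u_t}(y_t)<a+2\}$ has $W_u(\mathcal D'_u)\ge1-e^{-a-1}$.

Next we bound $g_s(x,x')=\int\varphi$, distinguishing three regions.

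- Where $r\le\Lambda$, (3) and (4) give $\varphi\le4\Lambda s(\sqrt w-\sqrt{w'})^2$.
- Where $r>\Lambda$ and $w'\le4\Gamma q$, we have $\log(q/w)\ge r-\log(4\Gamma)>\max\{r/2,\,2\log n\}$. So $4sc_x\ge\min\{1,sr\}$, and (5) gives $\varphi\le4sw'c_x$.
- Elsewhere $\varphi\le w'$, and this region has $W_{x'}$-probability at most $4/n$.

Summing over positions, with $\mu(u,v)=\sum_t\mathbb E_{v_t}c_{u_t}$, we obtain
$$d_s(u,v)\le\frac{2b}a\bigl(\Lambda h(u,v)^2+\mu(u,v)\bigr)+4 .$$
For $C_3$ large enough, distinct $u,v\in\mathcal C'$ with $h(u,v)\le\Delta$ must therefore have $\mu(u,v)\ge8a$. The penalties lie in $[0,a/b]$ and $a+2\le\mu(u,v)/2$, so Chernoff's bound gives $W_v(\mathcal D'_u)\le e^{-b}$.

Words with $h(u,v)>\Delta$ are rejected by $\mathcal D_u$. Thus the regions $\mathcal D_u\cap\mathcal D'_u$ make $\mathcal C'$ a DI code with errors at most $2e^{-a-1}\le e^{-a}$ and $e^{-b}$. ∎

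*Proof of Theorem 2.* For the lower bound we may assume $a\ge b$, since $N_n(a,b)\ge N_n(b,b)$ otherwise. Apply Theorem 6 with $\varepsilon=1/\log n$. Finite dimension gives $\Lambda=O(\log n)$ and $\ell=O(\log^2n)$, so $C_3\Lambda\ell^6\le L$. Moreover $\varepsilon\log\Pi(s,Lb)\le\varepsilon n\log\Gamma=O(n)$.

For $a\ge b$, the upper bound is Theorem 3. For $a<b$, apply Theorem 4 with $n\delta^2=2b/L$. Its hypothesis on $b$ holds for large $n$ if $b_0=\max\{3,2C_1\}$. A maximal packing of $\mathcal U$ with $d_{1/2}\ge b/L$ provides a cover with $V\le\Pi(\frac12,b/L)$. Finally, $b\le n$, and finite dimension bounds $\sum_k\delta_k^2H(\delta_k)$ uniformly in $\delta$. ∎

### D. Tradeoff when false identifications are rarer

From now on $\mathcal U=\mathcal X^n$.

**Corollary 7.**

*(a) If $W$ has finite dimension and $\alpha\le\beta$, then $\dot C(\alpha,\beta)=\frac12(1-\beta)\,\underline d_M$.*

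*(b) If $\log H(\delta)/\log(1/\delta)\to p\in(0,2)$ and $0<\alpha\le\beta<1$, then*
$$\log N_n(n^\alpha,n^\beta)=n^{1+p(1-\beta)/2+o(1)}.$$

*(c) If $\sum_k4^{-k}H(2^{-k})<\infty$, then $\log N_n(1,nE_2)=O(n)$ for every $E_2>0$. If $d_M$ exists and is finite, and $1\le a_n\le nE_2$, then the lower and upper limits of $\frac1n\log N_n(a_n,nE_2)$ are both $(\frac12d_M+o(1))\log(1/E_2)$ as $E_2\to0$.*

*Proof.* Covering each letter gives $\Pi(\frac12,\rho)\le\Gamma_\delta^n$ if $2n\delta^2<\rho$. A GV code over $\Gamma_\delta$ letters at mutual distances greater than $\delta$ gives $\Pi(\frac12,\rho)\ge2^{-n}\Gamma_\delta^{(1-\varepsilon)n}$ if $\varepsilon n\delta^2\ge2\rho$.

(a) Insert these estimates in Theorem 2. Both radii $\delta$ are $n^{-(1-\beta)/2+o(1)}$, and $H$ is monotone. Then let $\varepsilon\to0$.

(b) For the upper bound, use Theorem 4 with $\delta^2=n^{\beta-1}/\log^2n$ and $V=\Gamma_\delta^n$. Its last term is $O(n)$ because $p<2$. For the lower bound, take the GV code above with $\varepsilon=\frac12$ and $\delta^2=n^{\beta-1}\log^7n$. Apply Theorem 5 with $a=n^\beta$ and $\ell=O(\log n)$.

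(c) The upper bounds follow from Theorem 4, with $V=\Gamma_\delta^n$ and $\delta\le\frac12$ the largest power of $\frac12$ such that $C_1\delta^2\log\frac1\delta\le E_2/2$.

For the lower bound, fix a small $\varepsilon$ and put $m=\lfloor\varepsilon^2/(5E_2)\rfloor$. For small $E_2$, part (a) with $\alpha=\beta=\varepsilon$ gives a DI code of length $m$, with errors at most $\varepsilon/8$ and rate at least $(1-\varepsilon)(\frac12d_M-o(1))\log m$. Use its words as the symbols of a GV code of length $k=\lfloor n/m\rfloor$ and distance $\varepsilon k$. Accept when at most $\varepsilon k/2$ of the $k$ inner tests reject. The mean number of rejections is at most $\varepsilon k/8$ for the right word, and at least $7\varepsilon k/8$ for a wrong one. By Hoeffding's inequality, both errors are at most $e^{-\varepsilon^2k/4}\le e^{-nE_2}$ for large $n$. Finally let $\varepsilon\to0$. ∎

**Remark 8.** The entropy exponent $2$ is the threshold for linear scaling in (c). Take letters $(k,j)$ with $k\ge1$ and $j\le M_k=\lceil\exp(2^{pk})\rceil$, where $p>2$. Let $(k,j)$ be received intact with probability $4^{-k}$, and erased otherwise. Then $H(\delta)$ is of order $\delta^{-p}$.

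Fix $k$ and use a GV code whose words agree in at most $4^{-k}n/2$ positions. Accept $u$ if more than that many letters arrive and all of them match $u$. This gives $\lambda_2=0$ and $\lambda_1\to0$ at rate at least $\frac124^{-k}\log M_k-\log2$, which is unbounded in $k$.

### E. Tradeoff when missed identifications are rarer

We first check that no asymmetry appears at the linearithmic scale when the output is finite, in line with [6].

**Corollary 9.** *If $\mathcal Y$ is finite, then $\dot C(\alpha,\beta)=\frac12(1-\max\{\alpha,\beta\})\,\underline d_M$.*

*Proof.* By Corollary 7(a) and monotonicity, only the upper bound for $\alpha>\beta$ remains. Sort the letters into $2^{|\mathcal Y|}$ classes according to the set $\{y:w_x(y)<n^{-3}\}$. Within a class, (3) and (4) give
$$g_s\le12s\,h^2\log n+2|\mathcal Y|n^{-3}.$$
Refine the classes by a $\delta$-cover with $\delta^2=n^{\alpha-1}/\log^2n$. Words with the same sequence of cells then have $d_s=o(n^\beta)$, and Theorem 3 applies. ∎

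With infinite output the situation changes. For additive noise there is an exact criterion, which needs no assumption on the dimension.

**Theorem 10.** *Let $Y=x+Z$ with $x\in[0,1]$, where $Z$ has a density $f$. Let $\kappa(\tau)$ be the relative entropy of $f(\cdot-\tau)$ with respect to $f$, and fix $b\ge1$. Then $\log N_n(nE_1,b)=O(n)$ for every $E_1>0$ if and only if $\kappa(\tau)\to0$ as $\tau\to0$.*

*Proof.* Suppose $\kappa(\tau)\to0$. Cut $[0,1]$ into finitely many intervals so short that $\kappa\le E_1/2$ for all differences within an interval. If two code words shared a sequence of intervals, the relative entropy of $W_v$ with respect to $W_u$ would be at most $nE_1/2$. Data processing with $\mathcal D_u$ shows that it is at least $(1-e^{-b})nE_1-\log2$. This is impossible for large $n$.

Conversely, suppose that $O=\{\tau:\kappa(\tau)>\kappa_0\}$ accumulates at $0$ for some $\kappa_0\in(0,1)$. This set is open, by lower semicontinuity of relative entropy. Fix $m$. We can successively choose $\tau_1,\dots,\tau_{m-1}\in O$ so small that every sum of consecutive terms stays in $O$. This gives letters $x_1,\dots,x_m$, as close to $\frac12$ as we like, with $x_j-x_i\in O$ for all $i<j$.

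Put $A=128/\kappa_0$ and $\Lambda=2\log(mA)$, and take the letters so close that $4\Lambda h(x_i,x_j)^2\le\kappa_0/2$. Let $q$ be the average of their densities. Define $c_x=\min\{K,\frac12\log(q/w_x)\}$ where $q>A^2w_x$, and $c_x=0$ elsewhere. As in Theorem 6, $\mathbb E_xe^{c_x}\le1+1/A$.

Take $w=w_{x_i}$ and $w'=w_{x_j}$ with $i<j$. Where $r>\Lambda$, we have $\log(q/w)>\max\{r/2,2\log A\}$. So for $K=\infty$, (4) gives
$$\kappa_0<\int(w'r-w'+w)\le\frac{\kappa_0}2+4\,\mathbb E_{x_j}c_{x_i}.$$
By monotone convergence, some finite $K$ satisfies $\mathbb E_{x_j}c_{x_i}\ge\kappa_0/8$ for all $i<j$.

For even $n$, use the pairs $(x_i,x_{m+1-i})$ as the symbols of a GV code of length $n/2$ and distance $n/4$. For distinct words $u,v$, there are at least $n/4$ positions where the letter of $v$ has the larger index. The total penalty for $u$ thus has mean at least $\kappa_0n/32$ under $W_v$. Accept when it is below $\kappa_0n/64$. Then $\lambda_1\le e^{-\kappa_0n/128}$, and $\lambda_2\to0$ by Chernoff's bound. The rate is at least $\frac14\log m-\frac12\log2$, and $m$ is arbitrary. ∎

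The criterion fails whenever $f$ vanishes on a set of positive Lebesgue measure, as uniform and one-sided noise densities do. For Gamma noise we can compute the whole tradeoff.

**Theorem 11.** *Let $Y=x+Z$ with $x\in[0,1]$, where $Z$ has density $f(z)\propto z^{\gamma-1}e^{-z}$ on $z>0$, with $\gamma\ge1$. Put $\gamma_*=\min\{\gamma,2\}$. Then*
$$\dot C(\alpha,\beta)=\max\Bigl\{\frac{1-\max\{\alpha,\beta\}}{\gamma_*},\ \frac{1-\beta}\gamma\Bigr\},$$
*and the second term is achievable with $\lambda_1=0$.*

*Proof.* Let $\tau=|x-x'|$, and measure the output $z$ from the smaller of the two inputs. Constants $c,C$ may depend on $\gamma$. The region $z\le2\tau$ has probability $O(\tau^\gamma)$ under both letters. For $z>2\tau$, we have $|r|\le C\tau(1+1/z)$, so (3) gives $\varphi\le Csf(z)\tau^2(1+1/z)^2$. Hence
$$g_s(x,x')\le C\bigl(\tau^\gamma+s\,\tau^{\gamma_*}\log(2/\tau)\bigr). \tag{9}$$
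Also $h^2\ge\Pr(Z<\tau)\ge c\tau^\gamma$. Since $h$ dominates the total variation distance, $h\ge c\tau$ as well. Thus $d_M=2/\gamma_*$. Corollary 7(a) settles the case $\alpha\le\beta$, and shows that the first term is always achievable.

For $\alpha>\beta$, we have $s=\frac12n^{\beta-\alpha}$. Cut $[0,1]$ into intervals of length $n^{-R}$, where $R$ exceeds the claimed value. By (9), words with the same sequence of intervals have $d_s=o(n^\beta)$. Theorem 3 gives $\dot C\le R$.

To achieve the second term, take a grid of $m$ letters with spacing $1/m$, and fix $k$ and $\varepsilon$. At least $m^{k-1}/k$ blocks of $k$ grid letters have the same sum. Use these blocks as the symbols of a GV code of length $\lfloor n/k\rfloor$ and relative distance $\varepsilon$. Any two distinct words then satisfy $v_t\le u_t-1/m$ in at least $\varepsilon\lfloor n/k\rfloor$ positions.

The region $\mathcal D_u=\{y:y_t\ge u_t\text{ for all }t\}$ has $\lambda_1=0$ and $\lambda_2\le\exp(-c\varepsilon\lfloor n/k\rfloor m^{-\gamma})$. So $m$ can be of order $n^{(1-\beta)/\gamma}$, which gives the linearithmic rate $(1-\varepsilon)(1-1/k)(1-\beta)/\gamma$. Let $\varepsilon\to0$ and $k\to\infty$. ∎

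For exponential noise, $\dot C(\alpha,\beta)=1-\beta$ for every $\alpha$. The example also shows why Theorem 4 cannot rest on pairs. In the codes just built, $\mathcal D_v^c$ accepts $u$ with high probability and never accepts $v$. So there are linearithmically large sets in which every *pair* meets the requirements of the Stein regime. Nevertheless, by Corollary 7(c), DI codes in that regime have only linear rate.

Finally, we show that the packing number in Theorem 2 cannot be reduced to a dimension. For a finite graph $G$, let $\Theta(G)$ be the limit, and also the supremum, of the $k$-th root of the independence number of its $k$-th strong power. Then $\log_2\Theta(G)$ is Shannon's zero-error capacity [17].

**Theorem 12.** *For every graph $G$ on a finite vertex set $\mathcal V$, there is a channel with countable output and $d_M=2\log_2|\mathcal V|$ such that*
$$\dot C(\alpha,\beta)=(1-\max\{\alpha,\beta\})\log_2|\mathcal V|+\max\{\alpha-\beta,0\}\log_2\Theta(G).$$
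*In particular, $\dot C(1,\beta)=(1-\beta)\log_2\Theta(G)$.*

*Proof.* An input letter is a sequence $x=(x^1,x^2,\dots)$ of vertices. The channel draws $k\ge1$ with probability $2^{-k}$ and a uniform vertex $j$. It outputs $(k,j,\sigma)$, where $\sigma\in\{0,1,2\}$ has the following law, with $\epsilon_k=2^{-k^2-1}$.

| | $\sigma=0$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|
| $j=x^k$ | $1/2$ | $0$ | $1/2$ |
| $j$ adjacent to $x^k$ | $3/4-\epsilon_k$ | $\epsilon_k$ | $1/4$ |
| otherwise | $1/2$ | $1/4$ | $1/4$ |

If $x$ and $x'$ first differ at index $k$, the last column shows that $h(x,x')^2$ is of order $2^{-k}$, with constants depending only on $|\mathcal V|$. This gives the dimension, and Corollary 7(a) gives the case $\alpha\le\beta$.

Let $\alpha>\beta$, so that $s=\frac12n^{\beta-\alpha}$, and fix a small $\eta>0$. Call two vertices *separated* if they are distinct and non-adjacent.

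*Upper bound.* Put $k_1=\lceil(1-\alpha+\eta)\log_2n\rceil$ and $k_2=\lceil(1-\beta+\eta)\log_2n\rceil$. Suppose that $x,x'$ agree up to index $k_1$ and are not separated at any index up to $k_2$.

For $k_1<k\le k_2$, the outputs with index $k$ and $w=0$ have $W_{x'}$-probability at most $\epsilon_k$. On the other outputs with this index, $r\le k^2+1$. By (5),
$$g_s(x,x')\le\sum_{k>k_1}\bigl(\epsilon_k+2^{-k}s(k^2+2)\bigr)+2^{-k_2}\le n^{\beta-1-\eta+o(1)}.$$
Now consider a packing with $d_s\ge n^\beta/8$, and fix the first $k_1$ vertices of all $n$ letters. For large $n$, any two words with these vertices must be separated at some position and some index in $(k_1,k_2]$. They therefore form an independent set in the strong power of $G$ of order $n(k_2-k_1)$. The packing has at most
$$|\mathcal V|^{nk_1}\,\Theta(G)^{n(k_2-k_1)}$$
words, and Theorem 3 gives the upper bound as $\eta\to0$.

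*Lower bound.* Put $k_1=\max\{0,\lfloor(1-\alpha-\eta)\log_2n\rfloor\}$ and $k_2=\lfloor(1-\beta-\eta)\log_2n\rfloor$. Use the letters whose first $k_1$ vertices are arbitrary, whose next $k_2-k_1$ vertices lie in a largest independent set of the corresponding strong power, and whose other vertices are fixed. Their number is $|\mathcal V|^{k_1}\Theta(G)^{(1-o(1))(k_2-k_1)}$.

If two such letters differ at an index up to $k_1$, then (2) gives $g_s\ge cs2^{-k_1}$. Otherwise they are separated at some index $k\le k_2$. The output $(k,x^k,1)$ is then impossible under $x$, and it contributes at least $2^{-k}/(8|\mathcal V|)$ to $g_s(x,x')$. In both cases $g_s\ge c'n^{\beta-1+\eta}$, for either order of the letters.

A GV code of relative distance $\eta$ over these letters has $d_s\ge c'\eta n^{\beta+\eta}\ge Ln^\beta$ for large $n$. Apply Theorem 2 and let $\eta\to0$. ∎

## V. Conclusions

For memoryless channels of finite dimension, the divergence that governs deterministic identification is $d_s$, with an order $s$ set by the ratio of the two error exponents. When false identification is the rarer error, $d_s$ is half the squared Hellinger distance, and the behaviour found in [7] for Gaussian channels holds in general. When missed identification is the rarer error, the receiver can exploit outputs that are impossible, or nearly so, for the word being tested. The Hellinger metric does not capture this effect. Indeed, the channels of Theorem 12 on a fixed vertex set have equivalent Hellinger metrics, yet their capacities in the Sanov regime range from zero to the full value $\frac12(1-\beta)d_M$.

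Our results have three limitations. Theorem 2 leaves a term of order $n$ and a polylogarithmic factor in the radius, so it does not give the exact rate at fixed exponents. For $E_1>E_2$ its formula is a multi-letter one, and Theorem 12 shows that evaluating it in general would determine the zero-error capacity of every graph. For channels of polynomial metric entropy with $E_1>E_2$, the factor $\Lambda$ in Theorem 6 is a power of $n$, and we do not know the right formula.
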